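# Identifiability of the length of memory in random walks with amnesia

Claude

*Autonomous unpublished manuscript*

**Summary.** The random walk with amnesia is a model for discrete sequences in which the length of memory is a latent process. We ask whether its transition probabilities can be learned from the observed letters, and show that the answer depends on the parity of the order $n$. For even $n$ the walk is identifiable under an explicit condition which holds almost everywhere. For odd $n$ no walk with positive transition probabilities is identifiable, and we determine the equivalent walks exactly. In the reversible model, the posterior contracts at rate $(\log N/N)^{1/2}$ for even $n$. For odd $n$ it remains spread over a set whose dimension is the size of the alphabet.

**Keywords:** Bayesian analysis, hidden Markov model, identifiability, reversibility, variable-order Markov model.

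## 1. Introduction

Bacallado et al. (2016) model a reversible sequence by a walker who remembers a word of fewer than $n$ letters, and who repeatedly appends a new letter or forgets the oldest one. Only the appended letters are observed. They place a conjugate prior on the transition probabilities and sample the latent lengths of memory from the posterior. To interpret such samples, one needs to know which features of the memory are determined by the data.

This question is different from the estimation of memory lengths that are functions of the observed past (Morvai and Weiss, 2007). It belongs to the identifiability problem for functions of Markov chains, which goes back to Blackwell and Koopmans (1957) and Gilbert (1959). Ito et al. (1992) characterized equivalent models through linear maps, but their criterion does not say which maps preserve a given family. The generic identifiability theorems of Petrie (1969) and Allman et al. (2009) allow an exceptional null set of hidden Markov models, and so give no information on a sparse family such as this one. Special families can indeed behave differently, as Weiss and Nadler (2015) showed for models with two aliased states. Bacallado et al. (2021) computed the density of the conjugate prior, without considering what the letters reveal about the walk.

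Our main result, Proposition 5, is that the walk is generically identifiable if and only if $n$ is even. The letters determine the walk at every second step, and nothing more. The steps in between can be reconstructed uniquely when $n$ is even, whereas for odd $n$ they carry $2q-1$ free parameters, where $q$ is the size of the alphabet. Everything that is identifiable is determined by the law of $(n-1)^2$ consecutive letters, although there are more than $q^{n-1}$ hidden states.

We use several known ideas. Section 3 starts from the rank factorization of Gilbert (1959), and includes an induction familiar from the implicit Q theorem (Golub and Van Loan, 2013). Section 4 extends to words the stochastic factorizations of birth and death chains of Grünbaum and de la Iglesia (2018), in which one order of the factors is unique and the other has a free parameter. Section 5 uses the testing method of Schwartz (1965). The principal new step is to show that the observed letters leave no freedom at all in the two-step chain.

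## 2. The walk and its skeleton

### 2.1. Words, flows and the observable law

Let $\mathcal X$ be an alphabet of $q\ge2$ letters. Fix $n\ge3$, and put $d=n-1$ and $m=\lfloor n/2\rfloor$. The symbols $a,b$ denote letters and $\emptyset$ is the empty word. A word $x$ has length $|x|$ and reversal $x^*$. We write $x_-$ for $x$ without its last letter, $x_+$ for $x$ without its first letter, and $x^{(i)}$ for $x$ with $i$ letters removed from each end. The norm $\|\cdot\|$ of an array is its largest absolute entry.

**Definition 1** *A walk of order $n$ is a Markov chain $(S_t)$ on the words of length at most $d$, including $\emptyset$, whose transition probabilities $p$ vanish except on the pairs $(x,xb)$ and $(x,x_+)$. It is positive if all of these transitions have positive probability.*

This is the random walk with amnesia of Bacallado et al. (2016), with its deterministic transitions and padding symbols removed. The observation $Z_j$ is the $j$th letter appended, and the length of memory $T_j$ is the length of the word to which it is appended.

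Let $\pi$ be a stationary distribution, chosen arbitrarily if there are several. The *flow* is $f(x,x')=\pi(x)p(x,x')$, and the walk is *reversible* if $f(x,x')=f(x'^*,x^*)$. The flows of positive walks form a relatively open polytope, as do those of positive reversible walks. "Almost every" refers to Lebesgue measure on these polytopes.

Let $F_x(v)$ be the probability, starting from $x$, that the first letters appended spell $v$. Half of the steps of the stationary walk append a letter, so the stationary *observable law* is

$$P(z_1\cdots z_k)=2\sum_{|x|<d}\pi(x)\,p(x,xz_1)\,F_{xz_1}(z_2\cdots z_k).\tag{1}$$

For a positive walk, $P(z)$ is almost surely the limiting frequency of $z$ in $Z_1,Z_2,\ldots$, whatever the initial word. We call a walk *identifiable* if no other walk of the same order has the same observable law.

### 2.2. The skeleton

Call a word *basic* if its length has the parity of $n$, and *intermediate* otherwise. The walk alternates between the two kinds. Its *skeleton* is the two-step chain on the basic words, together with the letters appended and forgotten during each pair of steps.

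For a nonempty intermediate word $x$, put

$$U(x)=p(x_-,x)\,p(x,x_+),\qquad D(x)=p(x_-,x^{(1)})\,p(x^{(1)},x_+),\qquad A(x)=U(x)+D(x),$$

with $D(x)=0$ if $|x|=1$. Thus $U$ and $D$ correspond to the two orders in which one letter can be appended and one forgotten. If $|x|\le d-2$, put also

$$A^{\uparrow}(x,b)=p(x_-,x)\,p(x,xb),\qquad A^{\downarrow}(a,x)=p(ax,x)\,p(x,x_+).$$

The numbers $A,A^\uparrow,A^\downarrow$ are exactly the transition probabilities of the skeleton, and

$$A^{\downarrow}(a,x)\,A^{\uparrow}(x,b)=D(axb)\,U(x).\tag{2}$$

We arrange them in tridiagonal matrices $Q(z)$, $z\in\mathcal X^d$, indexed by $0,\ldots,m-1$. Set $Q(z)_{ii}=A(z^{(i)})$. For $i\le m-2$, write $z^{(i)}=axb$ and set

$$Q(z)_{i,i+1}=A^{\downarrow}(a,x),\qquad Q(z)_{i+1,i}=A^{\uparrow}(x,b).$$

We identify the skeleton with the family $Q$. By inspection, every walk has the following locality property.

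**(L)** The first letter of $z$ affects only row $0$ of $Q(z)$, and the last letter affects only column $0$.

**Definition 2** *A walk is regular if it is positive and, for every $y\in\mathcal X^{d-2}$, the $q\times q$ matrix $(\det Q(ayb))_{a,b}$ has rank at least $2$.*

**Proposition 1** *For a positive walk, the trailing principal minors of every $Q(z)$ are positive. For even $n$, a positive walk is regular if and only if $(p(ay,ayb))_{a,b}$ has rank at least $2$ for every $y\in\mathcal X^{d-2}$. For every $n$, almost every walk and almost every reversible walk is regular.*

*Proof.* Write $U_i=U(z^{(i)})$ and $D_i=D(z^{(i)})$. Let $\Delta_i$ be the minor of $Q(z)$ on the indices $i,\ldots,m-1$, with $\Delta_m=1$. By (2),
$$\Delta_i=(U_i+D_i)\Delta_{i+1}-D_iU_{i+1}\Delta_{i+2},\qquad i\le m-2.$$
Downward induction gives

$$\Delta_i=U_i\Delta_{i+1}+D_iD_{i+1}\cdots D_{m-1}>0.\tag{3}$$

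For even $n$ we have $D_{m-1}=0$, so $\det Q(ayb)=U_0\cdots U_{m-1}$. Here $U_0=p(ay,ayb)$ and the other factors depend only on $y$. This proves the second claim.

For the last claim, give weight $1$ to every allowed transition. Add $1$ to the transitions into and out of each $z\in\mathcal X^d$ whose first and last letters agree. After normalization this is a reversible flow. It has $p(ay,ayb)=\{1+\mathbf 1(a=b)\}/(q+2)$, and its other transition probabilities depend only on lengths. By (3), $\det Q(ayb)=c_1+c_2\mathbf 1(a=b)$ with $c_1,c_2>0$, so the walk is regular. Hence, for each $y$, some $2\times2$ minor in Definition 2 is a rational function of the flow which does not vanish identically on either polytope. Its zero set is null. $\square$

For even $n$, regularity therefore says that the oldest letter matters: given that the walker appends a letter to $ay$, the distribution of that letter depends on $a$.

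### 2.3. A factorization of the observable law

For the two-sided stationary walk, let
$$B_x(u)=2\,\mathrm{pr}(S_0=x,\text{ and the last letters forgotten spell }u).$$
Given $w\in\mathcal X^{d-1}$, write $w=l_iw^{(i)}r_i$ with $|l_i|=|r_i|=i$. Define a row vector and a column vector in $\mathbb R^m$ by
$$B(u,w)_i=B_{w^{(i)}}(ul_i),\qquad F(w,v)_i=F_{w^{(i)}}(r_iv).$$

**Proposition 2** *For every walk, all words $u,v$, and all $w\in\mathcal X^{d-1}$ and $ayb\in\mathcal X^d$,*

$$P(uwv)=B(u,w)F(w,v),\tag{4}$$

$$F(ay,bv)=Q(ayb)F(yb,v),\qquad B(ua,yb)=B(u,ay)Q(ayb).\tag{5}$$

*Proof.* The memory is a window on the two-sided sequence of letters, and every step moves its midpoint half a position to the right. For each occurrence of $w$ there is thus exactly one time at which the window has the same midpoint as that occurrence. Its length then has the parity of $d-1$ and is at most $d$, so the window is one of the $w^{(i)}$.

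By (1), $P(uwv)/2$ is the probability that the step after time $0$ appends the first letter of an occurrence of $uwv$. Split this event according to $i$ and the time just described, and shift each piece so that this time becomes $0$. For fixed $i$, the shifted pieces partition the event that $S_0=w^{(i)}$, the last letters forgotten spell $ul_i$, and the next letters appended spell $r_iv$. Stationarity and the Markov property give (4).

Two steps carry the midpoint of $ay$ to that of $yb$. The entry $Q(ayb)_{ij}$ is the probability of moving from the window $(ay)^{(i)}$ to the window $(yb)^{(j)}$ while appending the letters prescribed by $ayb$. The Markov property gives (5). $\square$

## 3. Recovering the skeleton

Throughout this section $p$ is regular, and $e_0,\ldots,e_{m-1}$ is the standard basis of $\mathbb R^m$.

Fix $a$ and $y\in\mathcal X^{d-2}$. By regularity there are letters $a',b,b'$ such that
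$$\Gamma_b=Q(ayb)Q(a'yb)^{-1}\quad\text{and}\quad\Gamma_{b'}=Q(ayb')Q(a'yb')^{-1}$$
have different determinants. We claim that

$$(\Gamma_b-\Gamma_{b'})\,Q(a'yb)=\gamma\,e_0e_0^{\top}\quad\text{for some }\gamma\ne0.\tag{6}$$

By (L), both $\Gamma_b$ and $\Gamma_{b'}$ agree with the identity outside row $0$, so the left side vanishes outside that row. For $j\ge1$, (L) also gives
$$\Gamma_{b'}Q(a'yb)e_j=\Gamma_{b'}Q(a'yb')e_j=Q(ayb')e_j=Q(ayb)e_j=\Gamma_bQ(a'yb)e_j,$$
so it vanishes outside column $0$. It is nonzero because $\Gamma_b\ne\Gamma_{b'}$.

We also use a *mirror symmetry*. The matrices $Q(z^*)^\top$ are again invertible and tridiagonal with positive off-diagonal entries, and they satisfy (L) and the rank condition. With these matrices, the vectors $B(v^*,w^*)^\top$ satisfy the recursion for $F$ in (5).

**Proposition 3** *Let $K=(m-1)d$. For every $w\in\mathcal X^{d-1}$, the vectors $F(w,v)$ with $|v|=K$ span $\mathbb R^m$, and so do the vectors $B(u,w)$ with $|u|=K$.*

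*Proof.* Let $V_k(w)$ be the span of the $F(w,v)$ with $|v|=k$. Since $F(w,v)=\sum_bF(w,vb)$, these spaces increase with $k$ to a limit $V(w)$. By (5),

$$V_{k+1}(ay)=\sum_bQ(ayb)V_k(yb).\tag{7}$$

The matrices are invertible, and $d-1$ shifts $ay\mapsto yb$ lead from any word to any other. Hence all the $V(w)$ have the same dimension, and $Q(ayb)V(yb)=V(ay)$ for all $a,y,b$.

It follows that the left side of (6) maps $V(yb)$ into $V(ay)$. Applying it to $F(yb,\emptyset)$, whose entry $0$ is nonzero, shows that $e_0\in V(ay)$. Suppose that $e_0,\ldots,e_j$ lie in every $V(w)$, with $j<m-1$. Then $V(ay)$ contains $Q(ayb)e_j$, and hence $e_{j+1}$, because $Q(ayb)_{j+1,j}>0$. Thus $V(w)=\mathbb R^m$.

Let $\delta_k=\min_w\dim V_k(w)$, so that $\delta_0=1$. If $\delta_k<m$, then $\dim V_{k+1}(w)>\delta_k$ for some $w$. Otherwise $V_{k+1}=V_k$ at every word, and (7) would give $\dim V(w)=\delta_k$. Using (7) along $d-1$ shifts leading to $w$, we obtain $\delta_{k+d}>\delta_k$. Therefore $\delta_K=m$.

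The claim for $B$ follows by mirror symmetry, since $B(u,w)=\sum_aB(au,w)$ and $B(\emptyset,w)_0=2\pi(w)>0$. $\square$

Put $L=2K+d\le(n-1)^2$. From now on, norms of observable laws are taken over the words of length $L$.

**Proposition 4** *If $p$ is regular, there is a constant $C$ such that every walk $p'$ of the same order, positive or not, satisfies*
$$\|Q'-Q\|\le C\,\|P'-P\|.$$

*Proof.* Let $\eta=\|P'-P\|$, which we may assume to be small. Write $\approx$ for equality up to $O(\eta)$, with constants depending only on $p$. We construct a change of basis between the two skeletons and show that it is close to the identity.

*The change of basis.* Let $\mathbf B_w$ have rows $B(u,w)$, $|u|=K$, and let $\mathbf F_w$ have columns $F(w,v)$, $|v|=K$. By Proposition 3 they have a left inverse $\mathbf B_w^{+}$ and a right inverse $\mathbf F_w^{+}$, respectively. The matrices
$$G(w)=\mathbf F'_w\mathbf F_w^{+},\qquad H(w)=\mathbf B_w^{+}\mathbf B'_w$$
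are bounded uniformly in $p'$. By (4), $\mathbf B'_w\mathbf F'_w\approx\mathbf B_w\mathbf F_w$, so $H(w)G(w)\approx I$. Thus both matrices have bounded inverses, and

$$H(w)\approx G(w)^{-1},\qquad \mathbf F'_w\approx G(w)\mathbf F_w,\qquad \mathbf B'_wG(w)\approx\mathbf B_w.\tag{8}$$

By (4) and (5), the entries of $\mathbf B_{ay}Q(ayb)\mathbf F_{yb}$ are probabilities of words of length $L$, and likewise for $p'$. Hence $H(ay)Q'(ayb)G(yb)\approx Q(ayb)$, which gives

$$G(ay)\,Q(ayb)\approx Q'(ayb)\,G(yb).\tag{9}$$

*Off-diagonal entries.* Let $g_i(w)$ be row $i$ of $G(w)$, where $i\ge1$. By (L) for $p'$, row $i$ of the right side of (9) does not depend on $a$. With the letters chosen for (6), this gives
$$g_i(ay)\Gamma_b\approx g_i(a'y)\approx g_i(ay)\Gamma_{b'}.$$
By (6), $G(ay)_{i0}\approx0$.

Suppose that, for all $w$, the entries of $G(w)$ below the diagonal in columns $0,\ldots,j$ are $\approx0$. Compare the $(i,j)$ entries in (9) for $i>j+1$. Since $Q$ and $Q'$ are tridiagonal, we get
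$$G(ay)_{i,j+1}\,Q(ayb)_{j+1,j}\approx0.$$
By induction, all entries of $G(w)$ below the diagonal are $\approx0$.

By (8), the matrices $H(w^*)^\top$ satisfy (9) for the mirror images of $Q$ and $Q'$. So the entries of $H(w)$ above the diagonal are $\approx0$. The same then holds for $H(w)^{-1}\approx G(w)$.

*Diagonal entries.* Write $w=lxr$ with $|l|=|r|=i$. Summing over $v$ and over $u$ in (8) yields
$$F'_x(r)\approx G(lxr)_{ii}\,F_x(r),\qquad B'_x(l)\,G(lxr)_{ii}\approx B_x(l).$$
As $B_x(l)>0$ and $G$ is bounded, $B'_x(l)$ is bounded away from zero. Thus $G(lxr)_{ii}\approx B_x(l)/B'_x(l)$, which does not depend on $r$. Summing the first relation over $r\in\mathcal X^i$ shows that this ratio is $\approx1$. Hence $G(w)\approx I$, and (9) gives $Q'\approx Q$. $\square$

**Remark 1** The order of a regular walk can also be read from $P$. Let $\rho(x)$ be the rank of the infinite matrix $(P(uxv))_{u,v}$. Propositions 2 and 3 give $\rho(x)=m$ whenever $|x|\ge n-2$. On the other hand, $\rho(y)>m$ whenever $|y|=n-3$. Otherwise $F(ay,\cdot)=\Gamma F(a'y,\cdot)$ for some matrix $\Gamma$, and (5) would force $\Gamma_b=\Gamma$ for all $b$, contrary to (6). In particular, for $n\ge4$ the observable sequence is not Markov of any order.

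## 4. Walks with the same observable law

### 4.1. The parity law

When $n$ is odd, the empty word is intermediate, and each $z\in\mathcal X^d$ has a central pair of letters $z^{(m-1)}$. In this case, define
$$\kappa(a,b)=\min\left\{\frac{1}{(Q(z)^{-1})_{m-1,m-1}}:\ z\in\mathcal X^d,\ z^{(m-1)}=ab\right\}.$$

**Proposition 5** *Let $p$ be a positive walk of order $n$.*

*(a) Every walk with the skeleton of $p$ has a unique stationary distribution and has observable law $P$. If $p$ is regular, no other walk of order $n$ has this law.*

*(b) If $n$ is even and $p$ is regular, then $p$ is identifiable. Moreover, there is a constant $C$ such that $\|p'-p\|\le C\|P'-P\|$ for all walks $p'$ of order $n$.*

*(c) If $n$ is odd, then $p$ is not identifiable. The positive walks $p'$ with its skeleton correspond one-to-one, through $\alpha(a)=p'(a,\emptyset)$ and $\beta(b)=p'(\emptyset,b)$, to the pairs of positive vectors satisfying*

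$$\sum_b\beta(b)=1,\qquad \alpha(a)\beta(b)<\kappa(a,b)\quad\text{for all }a,b.\tag{10}$$

*This set has dimension $2q-1$.*

*Proof.* (a) Suppose that $Q'=Q$. Any stationary distribution $\pi'$ gives mass $1/2$ to the basic words, and its restriction to them is invariant for the skeleton, which is irreducible. Hence $\pi'=\pi$ on the basic words, and one step of $p'$ determines $\pi'$ elsewhere. For basic $x$, both $B_x$ and $F_x$ are determined by the stationary skeleton, so (4) gives $P'=P$. The converse is Proposition 4.

(b) For now let $n$ have either parity, and suppose that $Q'=Q$. By (2), each nonempty intermediate word with $|x|\le d-2$ satisfies $U'(x)>0$ and

$$U'(axb)=A(axb)-\frac{A^{\downarrow}(a,x)A^{\uparrow}(x,b)}{U'(x)}.\tag{11}$$

Since the probabilities out of a nonempty intermediate word $x$ sum to one,

$$\begin{aligned}
p'(x_-,x)&=U'(x)+\sum_bA^{\uparrow}(x,b),& p'(x,x_+)&=\frac{U'(x)}{p'(x_-,x)},\\
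p'(x,xb)&=\frac{A^{\uparrow}(x,b)}{p'(x_-,x)},& p'(ax,x)&=\frac{A^{\downarrow}(a,x)}{p'(x,x_+)}.
\end{aligned}\tag{12}$$

For $|x|=d$ these formulas are to be read as $p'(x_-,x)=U'(x)$ and $p'(x,x_+)=1$.

If $n$ is even, the recursion (11) starts from $U'(b)=A(b)$, and every transition has a nonempty intermediate endpoint. Hence $p'=p$. The same formulas express $p'$ as a smooth function of $Q'$ when $Q'$ is near $Q$. Thus $\|p'-p\|\le C\|Q'-Q\|$, and Proposition 4 completes the proof.

(c) If $n$ is odd, the recursion starts from
$$U'(ab)=A(ab)-\alpha(a)\beta(b).$$
The only transitions missing from (12) are $\alpha$ and $\beta$, so this pair determines $p'$.

Conversely, take a positive vector $\alpha$ and a positive probability vector $\beta$ for which the recursion produces only positive values, and define $p'$ by (12). Its rows at intermediate words sum to one. By construction and (11), its two-step weights from basic words are $A$, $A^\uparrow$ and $A^\downarrow$. Its row sum at a basic word equals the sum of the two-step weights from that word, which is one. So $p'$ is a positive walk with skeleton $Q$.

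It remains to decide when the recursion stays positive. Take $z\in\mathcal X^d$ with centre $ab$, and put $t=\alpha(a)\beta(b)$. By (11), the numbers $U'(z^{(m-1)}),\ldots,U'(z^{(0)})$ are the ratios of successive trailing principal minors of
$$Q(z)-t\,e_{m-1}e_{m-1}^\top.$$
Conjugation by a positive diagonal matrix turns $Q(z)$ into a symmetric matrix $J$. This operation preserves principal minors, the diagonal of the inverse, and $e_{m-1}e_{m-1}^\top$. By Proposition 1 and Sylvester's criterion, $J$ is positive definite. By the same criterion, the ratios are all positive exactly when $J-te_{m-1}e_{m-1}^\top$ is positive definite, that is, when $t(J^{-1})_{m-1,m-1}<1$.

Every nonempty intermediate word is some $z^{(i)}$, so positivity is equivalent to (10). Finally, $\kappa>0$, which gives the dimension. $\square$

For odd $n$, any positive distribution $\beta$ of the first letter after a total loss of memory is compatible with $P$. The construction also works at $\alpha=0$, where it gives an equivalent walker who never loses all of his memory. When $n=3$, the letters form a Markov chain with kernel $\kappa$, and (10) is the minorization underlying the splitting technique of Nummelin (1978).

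**Remark 2** Some condition beyond positivity is needed in (b). The initial weights in equation (12) of Bacallado et al. (2016) define walks with different lengths of memory, all of which emit independent uniform letters. We do not claim that regularity is necessary. Walks with zero transition probabilities are covered only as competitors $p'$.

### 4.2. Reversibility and the lengths of memory

Bacallado et al. (2016, Proposition 2) showed that a reversible walk has a reversible observable law. The next result includes a converse.

**Proposition 6** *Let $p$ be regular, with $P(z)=P(z^*)$ for all $z$. If $n$ is even, then $p$ is reversible. If $n$ is odd, the positive reversible walks of order $n$ with law $P$ correspond one-to-one, through $\xi(b)=f'(\emptyset,b)$, to the points of the nonempty open set*
$$\Xi(Q)=\Big\{\xi\in(0,\infty)^q:\ \xi(a)\xi(b)<\pi(a)\kappa(a,b)\sum_c\xi(c)\ \text{ for all }a,b\Big\}.$$

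*Proof.* For a positive walk with flow $f'$, the process $(S_{-t}^*)$ is a positive walk with flow $f'(x'^*,x^*)$. It writes the same sequence of letters backwards. Reversal therefore acts on the positive walks with law $P$, and its fixed points are the reversible ones. For even $n$ there is only one such walk.

For odd $n$, single letters are basic, so $\pi(a)$ is common to all these walks. The vectors $f'(a,\emptyset)=\pi(a)\alpha(a)$ and $f'(\emptyset,b)=\pi'(\emptyset)\beta(b)$ determine $p'$, and reversal exchanges them. Hence $p'$ is reversible exactly when both equal a common vector $\xi$. Since $\pi'(\emptyset)=\sum_a\pi(a)\alpha(a)$, this is equivalent to $\alpha(a)=\xi(a)/\pi(a)$ and $\beta=\xi/\sum_c\xi(c)$. Substitution in (10) gives $\Xi(Q)$, which contains all small positive multiples of any positive vector. $\square$

Let $\tau=2\sum_{x,b}|x|\,f(x,xb)$ be the long-run mean of the lengths $T_j$.

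**Proposition 7** *Let $n$ be odd. In the family (10), $\tau$ strictly increases when $\alpha$ is scaled down with $\beta$ fixed. However, any two walks in the family, started from the same basic word, can be coupled so that $Z_j=Z'_j$ and $|T_j-T'_j|\le1$ for all $j$.*

*Proof.* Run both walks along the same path of the skeleton. This fixes the letters. It also fixes each $T_j$, except in pairs of steps that append one letter and forget one. In such a pair, $T_j$ is smaller by one when forgetting comes first. This gives the coupling.

A pair of steps appends one letter on average, so the same observation shows that
$$\tau'=\tau_0(Q)-2\sum_x\pi(x_-)D'(x),$$
where the sum is over nonempty intermediate words and $\tau_0$ depends only on the skeleton. Now $D'(ab)=\alpha(a)\beta(b)$, and by (2),
$$D'(axb)=\frac{A^\downarrow(a,x)A^\uparrow(x,b)}{A(x)-D'(x)}.$$
By induction, every $D'(x)$ strictly decreases when $\alpha$ is scaled down. $\square$

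As an example, take $q=2$, $n=5$ and the regular reversible walk in the proof of Proposition 1. Then
$$Q(ayb)=\begin{pmatrix}\frac13+\frac14\mathbf 1(a=b)&\frac1{12}\\[2pt] \frac19&\frac5{18}\end{pmatrix},\qquad\kappa\equiv\frac14.$$
With $\beta$ uniform, every constant $\alpha\in(0,1/2)$ gives a reversible walk with the same observable law. Its probabilities of forgetting at lengths $1$, $2$ and $3$ are
$$\alpha,\qquad\frac{5-9\alpha}{9(1-\alpha)},\qquad\frac{3(1-\alpha)}{4(5-9\alpha)}.$$
This triple ranges between $(0,5/9,3/20)$ and $(1/2,1/9,3/4)$.

## 5. Posterior asymptotics

As in Section 4 of Bacallado et al. (2016), start the walk at $\emptyset$ and observe $Z_1,\ldots,Z_N$. Let the prior $\mu$ have a continuous positive density on the polytope of positive reversible flows.

Their conjugate prior is of this kind whenever every allowed transition has positive initial weight. Read on words, their reinforced process is a $*$-edge-reinforced random walk, and Theorem 1 of Bacallado et al. (2021) gives its mixing measure an explicit continuous positive density on this polytope.

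**Proposition 8** *Put $\varepsilon_N=(\log N/N)^{1/2}$.*

*(a) If the data come from a regular reversible walk $p$, there is a constant $R$ such that, almost surely,*
$$\mu\big(\|Q'-Q\|>R\varepsilon_N\mid Z_1,\ldots,Z_N\big)\to0.$$
*For even $n$, the same holds with $\|p'-p\|$ in place of $\|Q'-Q\|$.*

*(b) Let $n$ be odd. For $\mu$-almost every $p$, the posterior almost surely converges weakly to a distribution on the walks with skeleton $Q$, under which $\xi$ has a positive density on all of $\Xi(Q)$. In particular, the posterior variance of the mean length of memory $\tau$ has a positive limit.*

*Proof.* (a) For a walk $p'$ and a probability vector $\nu$ on words, let $P_{p',\nu}$ be the right side of (1) with $(p',\nu)$ in place of $(p,\pi)$. We first show that, for some $c_0>0$ and all $(p',\nu)$,

$$\Psi(p',\nu):=\|\nu p'-\nu\|+\|P_{p',\nu}-P\|\ \ge\ c_0\|Q'-Q\|.\tag{13}$$

At a zero of $\Psi$, Proposition 5(a) shows that $p'$ has a unique stationary distribution. The map $\nu\mapsto\nu p'-\nu$ is then injective on vectors with sum zero. Hence $\|\nu-\pi'\|\le C\|\nu p'-\nu\|$ throughout a neighbourhood of that zero. There $\|P'-P\|\le C\Psi$, and Proposition 4 applies. Compactness of the set of all pairs $(p',\nu)$ now gives (13).

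Let $\nu_N$ be the empirical distribution of $S_0,\ldots,S_{2N-1}$. For $|z|=L$, let $N\hat P_N(z)$ count the occurrences of $z$ in $Z_1,\ldots,Z_N$. Put
$$E_N=\|\nu_Np'-\nu_N\|+\|P_{p',\nu_N}-\hat P_N\|.$$
We claim that, uniformly in $p'$,

$$\mathrm{pr}_{p'}(E_N>s)\le Ce^{-cNs^2},\qquad s>0.\tag{14}$$

Each coordinate of $2N(\nu_Np'-\nu_N)$ is, up to an error of at most one, a sum of bounded martingale differences.

Next, let $I_t$ indicate that the step after time $t$ appends the first letter of an occurrence of $z$. The conditional means $E(I_t\mid S_0,\ldots,S_t)$, $t<2N$, sum to $NP_{p',\nu_N}(z)$. Since $I_t$ is determined by time $t+2L+d$, the centred indicators are martingale differences along each residue class modulo $2L+d$. The first $2N$ steps append between $N$ and $N+d/2$ letters, so $\sum_{t<2N}I_t$ differs from $N\hat P_N(z)$ by at most $L+d$. The Azuma–Hoeffding inequality gives (14).

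Under $p$ we have $\|\hat P_N-P\|\le CE_N$. By (14) and the Borel–Cantelli lemma, for a large constant $R_0$ the event
$$\mathcal A_N=\{\|\hat P_N-P\|\le R_0\varepsilon_N\}$$
almost surely holds for all large $N$.

Let $\mathcal C_N=\{p':\|Q'-Q\|>R\varepsilon_N\}$, and let $k$ be the dimension of the polytope. For $p'\in\mathcal C_N$, (13) shows that $\mathcal A_N$ implies $E_N>(c_0R-R_0)\varepsilon_N$. For large $R$, therefore, $\mathrm{pr}_{p'}(\mathcal A_N)\le CN^{-k-3}$. If $\Lambda_N(p')$ is the likelihood ratio of $p'$ to $p$, then
$$E_p\Big[\mathbf 1(\mathcal A_N)\int_{\mathcal C_N}\Lambda_N\,d\mu\Big]\le CN^{-k-3}.$$
Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\int_{\mathcal C_N}\Lambda_N\,d\mu\le N^{-k-1}$ for all large $N$.

A path from $\emptyset$ appends its $N$th letter within $2N$ steps. Thus $\Lambda_N\ge(1-C/N)^{2N}$ on the ball of radius $1/N$ about the true flow, and $\int\Lambda_N\,d\mu\ge cN^{-k}$ for large $N$. The posterior mass of $\mathcal C_N$ is therefore $O(1/N)$. For even $n$, use the bound $\|p'-p\|\le C\|Q'-Q\|$ from the proof of Proposition 5.

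(b) Consider the joint law of $p\sim\mu$ and the data. By Proposition 1, $p$ is almost surely regular, so by (a), $Q$ is almost surely a function of $(Z_j)$. After the first step the memory is the basic word $Z_1$. Hence the law of $Z_2,Z_3,\ldots$ given $(p,Z_1)$ depends only on $(Q,Z_1)$. By martingale convergence, the posterior almost surely converges weakly to the conditional law of $p$ given $(Q,Z_1)$.

Fix a positive vector $\xi_0$. Let $O$ be the open set of regular reversible flows with $\xi_0\in\Xi(Q)$. Among positive reversible flows, membership of $O$ depends only on $Q$. Its subset $\Sigma$ on which $\xi=\xi_0$ is relatively open in an affine space.

Send a flow in $O$ to $(\sigma,\xi)$, where $\sigma$ is the element of $\Sigma$ with the same skeleton. By Proposition 6, this is a bijection onto the open set $\{(\sigma,\xi):\xi\in\Xi(Q_\sigma)\}$. By (11) and (12), the map and its inverse are smooth. Thus $(\sigma,\xi)$ has a positive density on that set.

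On $O$, conditioning on $Q$ is the same as conditioning on $\sigma$. The sets $O$ with rational $\xi_0$ cover all regular reversible flows, so $\xi$ given $Q$ has a positive density on $\Xi(Q)$. Conditioning also on $Z_1$ multiplies this density by a factor proportional to $\beta(Z_1)>0$. Finally, $\tau$ is bounded and continuous, and by Proposition 7 it is not constant on $\Xi(Q)$. $\square$

The molecular dynamics analysis of Bacallado et al. (2016) used $n=6$, for which almost every reversible walk is identifiable. With $n=5$ or $n=7$, inference on the lengths of memory would continue to depend on the prior however long the trajectory.
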